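\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\tran}{^{\top}}
\newcommand{\ALG}{\mathtt{ALG}}
\newcommand{\Rg}{R_{\mathrm{gr}}}
\newcommand{\nice}{\mathcal{E}_{\mathrm{nice}}}
\DeclareMathOperator{\polylog}{polylog}

\title{Greedy Algorithm Stops Dominating\\ When Smoothed Contexts Shift}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In linear contextual bandits whose contexts carry Gaussian perturbations of
size $\rho$, the Bayesian greedy algorithm is known to match the regret of
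every other algorithm on every instance, up to a factor $\tilde O(\rho^{-2})$.
This guarantee is proved for identically distributed contexts, although the
worst-case guarantees in the same model tolerate an adversary. We determine
what remains of it when the context distribution varies. If the contexts come
from $m$ different distributions, the correct factor is $\rho^{-2m}$, up to a
polylogarithmic factor per distribution. The lower bound needs only two arms,
two dimensions, and $m-1$ changes fixed in advance. With time horizon $T$,
$O(\log T)$ changes and $\rho=1/\polylog(T)$, it gives an instance where the
greedy algorithm has Bayesian regret $\Omega(\sqrt T)$ and another algorithm
has regret $o(1)$. A similar gap occurs when the context of each arm keeps the
same distribution and only the correlations between arms change. The matching
upper bound allows the distributions to arrive in any order. Its proof
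simulates the competitor on the greedy algorithm's own rewards.
\end{abstract}

\section{Introduction}

A bandit algorithm that explores gives some users an action it believes to be
inferior, so that later users can be served better. The \emph{greedy
algorithm} never does this. It is simpler to run and easier to justify, but it
can fail to learn. One would like to know when the data are varied enough that
little is lost by being greedy.

Smoothed analysis gives two answers for linear contextual bandits. Kannan et
al.~\cite{KMRWW} let an adversary choose the context vectors, add Gaussian
noise of size $\rho$, and prove that a greedy algorithm has regret
$\tilde O(\sqrt T)$ over $T$ rounds. Raghavan, Slivkins, Vaughan and
Wu~\cite{RSVW} prove a guarantee for each instance separately. If some
algorithm has Bayesian regret $R_0(\cdot)$ on an instance, then the Bayesian
greedy algorithm with batch size $Y\ge Y_0=\polylog(d,T)/\rho^2$ has Bayesian
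regret at most
\begin{equation}\label{eq:source}
  Y\cdot R_0(T/Y)+\tilde O(1/T)
\end{equation}
on that instance \cite[Theorem 4.1(a)]{RSVW}. Here $d$ is the dimension. As
the authors point out, this improvement gives up the adversary: the contexts
are drawn from a fixed distribution. In applications, however, both the users
and the available content change over time.

There is reason to hope that the assumption is unnecessary. Whatever the
adversary does, perturbations supply information in every direction at a rate
of about $\rho^2$ per round, and no algorithm collects information at more
than a roughly constant rate. In terms of information, then, the greedy
algorithm is never behind by much more than a factor $\rho^{-2}$. We show that
in terms of regret this factor compounds, once for each distribution.

\subsection*{Our contributions}

Say that an instance has $m$ \emph{regimes} if each round draws its contexts
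from one of $m$ smoothed distributions, on a schedule fixed in advance. The
latent vector that determines the rewards does not change.

Our main result is an instance with $m$ regimes on which the greedy algorithm
is worse than another algorithm by a factor $(\rho^{-2}/\polylog T)^m$, for
every batch size. Thus a single change of distribution can square the loss in
\eqref{eq:source}, and logarithmically many changes destroy the guarantee:
the two regrets can be $\Omega(\sqrt T)$ and $o(1)$. The instance has two arms
and two features. All that changes is that one feature of one arm, which can be
read as its age, increases from time to time.

A second instance separates $\Omega(\sqrt T)$ from $\polylog(T)$ while keeping
the distribution of every individual arm fixed. The only change is in which
arms share a perturbation. The perturbation model of \cite{RSVW} permits such
changes, so this instance shows that \eqref{eq:source} needs identically
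distributed contexts even within that model (Remark~\ref{rem:source}).

Finally, we prove that the exponent $2m$ is correct. For any prior on the unit
ball and any interleaving of $m$ regimes, the greedy algorithm is within a
factor $(m\rho^{-2}\polylog)^m$ of any algorithm, after adding $1$ to the
regret of the latter. This holds with the batch size $Y_0$ above, and also
without batching.

\subsection*{Map of the paper}

Sections~\ref{sec:related} and~\ref{sec:model} cover earlier work and the
model. The results are stated in Section~\ref{sec:results} and explained
informally in Section~\ref{sec:overview}. Section~\ref{sec:lower} proves the
lower bounds and Section~\ref{sec:upper} the upper bound. Three standard facts
about Gaussians are in the appendix.

\section{Related Work}\label{sec:related}

Without diversity in the data, greedy behavior often leads to linear regret;
see Banihashem et al.~\cite{BHSS}. Slivkins et al.~\cite{SXZ} characterize
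when this happens in structured bandits with finitely many reward functions.

\subsection*{Positive results on the greedy algorithm}

The closest work is \cite{RSVW}, first announced in \cite{RSVW18}. We take from
it the model, the algorithm and the form of the guarantee. Its lower bound,
$\tilde\Omega(\sqrt T)$ under correlated perturbations, applies to all
algorithms, and so does not separate the greedy algorithm from the others.

For a perturbed adversary, Kannan et al.~\cite{KMRWW} bound the regret of
least-squares greedy by $\tilde O(\sqrt{dT}/\rho^2)$, and Sivakumar et
al.~\cite{SWB} obtain $\tilde O(\sqrt{dT}/\rho)$ for a variant. These are
worst-case bounds. The lower bounds in \cite{KMRWW} concern a different model,
with one latent vector per arm, in which the greedy algorithm can stop learning
about an arm. In our instances it keeps learning in every direction.

Bastani et al.~\cite{BBK} and Kim and Oh~\cite{KO} prove logarithmic or
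polylogarithmic regret under other diversity conditions. Singhvi et
al.~\cite{SZB} study Bayes optimality in a high-dimensional Gaussian model with
fresh isotropic action sets. These papers work with a fixed context
distribution.

\subsection*{Technical aspects}

The idea of bounding Bayesian greedy by simulating a competitor from its data
is due to \cite{RSVW}. That simulation spends a whole batch on each round of
the competitor. Ours also reuses rounds one for one, which is what lets it keep
up with a changing distribution. It corrects an observed reward by an estimated
model, in the spirit of doubly robust estimation~\cite{DLL}.

Two of our tools are adaptations. Lemma~\ref{lem:diverse} is a version of the
diversity lemmas in \cite{KMRWW,SWB,RSVW}. Lemma~\ref{lem:estimate} uses the
$W$-decorrelation weights of Deshpande et al.~\cite{DMST}, with slightly
different step sizes. We prove both in the form we need.

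\section{Our Model and Preliminaries}\label{sec:model}

There are $T\ge3$ rounds and $K$ arms. A latent vector $\theta\in\R^d$ is drawn
from a known prior supported on the unit ball. In round $t$ the algorithm sees
a tuple $X_t=(x_{a,t})_{a\in[K]}$ of context vectors, drawn from a distribution
$D_t$. It picks an arm, whose context we denote by $x_t$, and receives the
reward $r_t=\theta\tran x_t+\eta_t$, where $\eta_t\sim\N(0,1)$. The vector
$\theta$, all tuples $X_t$ and all noises $\eta_t$ are mutually independent. An
instance consists of the prior and the sequence $D_1,\dots,D_T$, and an
algorithm may depend on both.

The \emph{gap} of arm $a$ in round $t$ is
$\max_{a'}\theta\tran x_{a',t}-\theta\tran x_{a,t}$. The \emph{Bayesian regret}
of an algorithm is the expected sum of the gaps of the arms it picks, where the
expectation includes the prior.

\subsection*{Data diversity and regimes}

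Following \cite{RSVW}, a tuple is generated in two steps. First, mean vectors
$(\mu_a)_{a\in[K]}$ with $\|\mu_a\|\le1$ are drawn from an arbitrary joint
distribution. Second, for each set $S$ in a family $\mathcal F$ of sets of
arms, an independent \emph{base perturbation}
$\varepsilon_S\sim\N(0,\rho_S^2I)$ is drawn, and
\[
  x_a=\mu_a+\sum_{S\in\mathcal F:\,a\in S}\varepsilon_S .
\]
The distribution of the tuple is \emph{$\rho$-smoothed} if every arm $a$
satisfies $\max_{S\ni a}\rho_S\ge\rho$ and $\sum_{S\ni a}\rho_S^2\le1/d$. The
perturbation is \emph{action-independent} if $\mathcal F$ consists of the
singletons, and \emph{fully-action-correlated} if $\mathcal F=\{[K]\}$. In
these two cases all $\rho_S$ equal $\rho$.

An instance is $\rho$-smoothed if every $D_t$ is. It has \emph{$m$ regimes} if
at most $m$ of $D_1,\dots,D_T$ are distinct.

\subsection*{Batched greedy algorithm}

By \emph{Greedy} we mean the algorithm BatchBayesGreedy of \cite{RSVW}. Time is
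split into batches of $Y\ge1$ rounds. In round $t$, Greedy computes the
posterior mean $\vartheta$ of $\theta$ given the completed batches, and picks
the first arm that maximizes $\vartheta\tran x_{a,t}$. The case $Y=1$ is the
ordinary Bayesian greedy algorithm. We write $\Rg$ for the Bayesian regret of
Greedy and $R_0$ for that of a competitor $\ALG$, both over all $T$ rounds.

\subsection*{A note on notation}

Norms are Euclidean, logarithms are natural, and $[n]=\{1,\dots,n\}$. We write
$y_+=\max(y,0)$ and $y_-=\max(-y,0)$. A tilde over $O$, $\Omega$ or $\Theta$
hides $\polylog(T)$ factors.

\section{Statement of the Results}\label{sec:results}

The lower bounds have an integer parameter $Q\ge256$, which is roughly the loss
per regime. We require
\begin{equation}\label{eq:cond}
  Q\le\frac{c}{\rho^2m^3\log^2T}
  \qquad\text{and}\qquad
  Q^m\le\frac{c\,\rho^2\,T}{m^2\log T},
\end{equation}
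where $c\in(0,1)$ is a sufficiently small absolute constant.

\begin{theorem}\label{thm:means}
Let $m\ge1$ and $Q\ge256$ satisfy \eqref{eq:cond}. For action-independent
perturbation, and also for fully-action-correlated perturbation, there is a
$\rho$-smoothed instance with $d=K=2$ whose context distribution changes $m-1$
times, and on which
\begin{itemize}
\item[(a)] Greedy has $\Rg\ge\frac1{40}\sqrt{QT\log T}$ for every batch size;
\item[(b)] some algorithm has $R_0\le6\,(8/Q)^m\sqrt{QT\log T}$.
\end{itemize}
\end{theorem}

The mean vectors need not change at all, if more arms are allowed.

\begin{theorem}\label{thm:corr}
Under the same conditions there is a $\rho$-smoothed instance with $d=3$ and
$K=m+2$ of the following form. The mean vectors are deterministic and the same
in all rounds. In each round, $\mathcal F$ is a partition of the arms into two
sets, each with $\rho_S=\rho$, and this partition changes $m-1$ times. On this
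instance, bound (a) of Theorem~\ref{thm:means} holds, and bound (b) holds with
an additional term $O(m^2\log(T)/\rho)$.
\end{theorem}

\begin{corollary}\label{cor:sep}
Let $\rho=1/\log^3T$ and let $T$ be large. There are instances as in
Theorems~\ref{thm:means} and~\ref{thm:corr}, with $O(\log T)$ changes, on which
$\Rg=\Omega(\sqrt{T\log T})$ for every batch size. Some algorithm has
$R_0=o(1)$ on the first, and some algorithm has $R_0=O(\log^5T)$ on the second.
\end{corollary}

\begin{proof}
Take $Q=256$ and $m=\lfloor\frac19\log_2T\rfloor$. Then $Q^m\le T^{8/9}$, so
\eqref{eq:cond} holds for large $T$. Moreover, $(8/Q)^m\le32\,T^{-5/9}$.
\end{proof}

In particular, no bound of the form
$\Rg\le\mathrm{poly}(d,K,1/\rho,\log T)\cdot(1+R_0)$ holds against the
perturbed adversary of \cite{KMRWW}, even when the adversary is oblivious.

\begin{remark}\label{rem:source}
Section~3 of \cite{RSVW} assumes that the tuples come from a fixed
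distribution, and later also lets $\mathcal F$ and the sizes $\rho_S$ depend on
the round. The proof of \eqref{eq:source} uses the former assumption. The
second instance of Corollary~\ref{cor:sep} shows that \eqref{eq:source} is
false if $\mathcal F$ may depend on the round, since with $Y=Y_0$ it would give
$\Rg\le\polylog(T)$. The result for identically distributed tuples is not
affected.
\end{remark}

We now turn to the upper bound. It counts distinct distributions rather than
changes, so it covers periodic schedules as well.

\begin{theorem}\label{thm:upper}
There is an absolute constant $C$ such that the following holds, with
$L=\log(TKd)$. On every $\rho$-smoothed instance with $m$ regimes, for every
batch size $Y\ge1$ and every algorithm $\ALG$,
\[
  \Rg\le\left(\frac{C\,m\,L^7}{\rho^2}\right)^{m}\bigl(1+R_0+\rho^2Y\bigr).
\]
\end{theorem}

\begin{corollary}\label{cor:tight}
Fix $m\ge1$. Let $T$ be large, $T^{-1/(4m)}\le\rho\le1/\log^2T$, and
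$1\le Y\le\polylog(T)/\rho^2$. Then
\[
  \sup\frac{\Rg}{1+R_0}=\tilde\Theta\bigl(\rho^{-2m}\bigr),
\]
where the supremum is over all algorithms and all $\rho$-smoothed instances
with $m$ regimes and $d,K\le T$. The lower bound holds for every $Y$.
\end{corollary}

\begin{proof}
The upper bound is Theorem~\ref{thm:upper}. For the lower bound, take
$Q=\lfloor c/(\rho^2m^3\log^2T)\rfloor$, which is at least $256$ for large $T$.
Since $\rho^{-2m}\le\sqrt T\le\rho^2T$, condition \eqref{eq:cond} holds and
$(8/Q)^m\sqrt{QT\log T}\ge1$. Theorem~\ref{thm:means} then gives a ratio of at
least $(Q/8)^m/280$.
\end{proof}

\begin{remark}
The two bounds differ by a factor $(\log T)^{O(m)}$. The lower bounds need
$\rho=O(1/\log T)$ and say nothing about constant $\rho$. Their priors have
finite support, so they do not bear on the guarantee in \cite{RSVW} for
least-squares greedy under Gaussian priors.
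\end{remark}

\section{Overview: Key Techniques}\label{sec:overview}

We ignore logarithms and powers of $m$ in this section.

A first attempt at a lower bound would offer an informative arm that costs
nothing, and arrange for Greedy to overlook it. This cannot work directly. Two
algorithms that both play near-optimal arms receive nearly the same rewards, so
they learn nearly the same things. Greedy can miss information only by
incurring regret. The construction therefore uses regret in one phase to cause
ignorance in the next, and repeats.

There is a safe arm, whose mean reward is zero, and a risky arm. The risky arm
is good before a hidden phase $J$ and bad from that phase on. Its mean reward
has magnitude about $\delta_J$, where $\delta_1\gg\delta_2\gg\cdots$. An
algorithm that plays it during phase $k-1$ can therefore find out in advance
whether $J=k$. This takes about $1/\delta_k^2$ rounds and costs nothing, since
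the arm is still good. An algorithm that plays safe learns only from the
perturbations, and needs about $1/(\rho\delta_k)^2$ rounds. We let phase $k$ end
just before that, so each phase is about $\rho^{-2}$ times longer than the one
before. Throughout phase $k$, Greedy cannot rule out $J=k$ and stays safe. It
then enters phase $k+1$ in the same position. The competitor pays only for a
short test at the beginning of phase~$1$.

The obstacle to the first attempt becomes the proof of the upper bound. We run
the competitor in the background, feed it the rewards that Greedy received, and
pretend that they came from the competitor's own arms. The error in one such
reward is at most the sum of the two algorithms' gaps. An estimate of $\theta$
from $n$ other rounds lets us also cap the error at
$\delta\approx1/(\rho\sqrt n)$. The total squared error is then at most
$\delta$ times the two regrets so far, and this bounds the probability that the
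simulation fails. A failure costs at most $\delta$ in the current round. So
past regret enters the current regret with coefficient
$\delta^2\approx1/(\rho^2n)$, which sums over $n$ to about $\rho^{-2}$. An
induction that removes one distribution at a time shows that this amplification
happens at most $m$ times.

\section{Lower Bounds: Proof of Theorems~\ref{thm:means}
and~\ref{thm:corr}}\label{sec:lower}

We prove the two theorems together. Instance~A is for Theorem~\ref{thm:means}
and Instance~B is for Theorem~\ref{thm:corr}.

\subsection{The instances}

We use the following parameters:
\begin{gather*}
  \gamma=\frac1{8m},\qquad \kappa=480\,m\sqrt{\log T},\qquad
  \hat\rho=6\rho\sqrt{\log T},\\
  T_k=Q^k\lfloor T/Q^m\rfloor\quad(0\le k\le m),\qquad
  \delta_j=\frac{\kappa}{\sqrt{T_{j-1}}}\quad(j\in[m]),\qquad
  \delta_{m+1}=\frac{\delta_m}{16}.
\end{gather*}
Then $T/2\le T_m\le T$ and $\delta_{j+1}\le\delta_j/16$. For small enough $c$,
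\begin{equation}\label{eq:params}
  \hat\rho\le\frac\gamma8,\qquad
  4Q\kappa^2\hat\rho^2\le\frac1{100m},\qquad
  \delta_1\le\frac\rho2,\qquad
  T_0\ge400\log T .
\end{equation}
The first two inequalities follow from the first condition in \eqref{eq:cond}.
The last two follow from the second condition, which gives
$T_0\ge m^2\log(T)/(2c\rho^2)$. We also set
\begin{equation}\label{eq:V}
  V:=\gamma\,\delta_{m+1}T_m=\tfrac{15}4\sqrt{QT_m\log T},
  \qquad\text{so that}\qquad
  2.6\le\frac{V}{\sqrt{QT\log T}}\le3.75 .
\end{equation}

Phase $1$ consists of rounds $1,\dots,T_1$, and phase $k\ge2$ of rounds
$T_{k-1}+1,\dots,T_k$. The last phase, $m$, is extended to round $T$. For
$k\in[m]$ and $j\in[m+1]$ define vectors in the unit disk,
\begin{equation}\label{eq:uv}
  v_k=\tfrac12\,(1,\;k/m),\qquad u_j=\tfrac1{4m}\,(2j-1,\;-2m),
  \qquad\text{so that}\qquad v_k\tran u_j=\gamma\bigl(2(j-k)-1\bigr).
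\end{equation}
The latent vector is $\theta=\theta_J$, where the index $J\in[m+1]$ has
distribution $p_j\propto8^{-j}/\delta_j$. Since $p_{j+1}\ge2p_j$, we have
$p_{m+1}\ge1/2$.

\medskip\noindent\textbf{Instance A.}
Let $\theta_j=\delta_ju_j$. The \emph{safe} arm has mean vector $0$. The
\emph{risky} arm has mean vector $v_k$ in phase $k$. The perturbation is of
either type in Theorem~\ref{thm:means}. To match the terms used for Instance~B,
we call the risky arm \emph{active} and call every round \emph{live}.

\medskip\noindent\textbf{Instance B.}
Let $\theta_j=(\delta_ju_j,\frac12)\in\R^3$. There is a \emph{safe} arm with
mean vector $0$, a \emph{default} arm with mean vector $(0,0,\rho)$, and $m$
\emph{risky} arms with mean vectors $(v_k,0)$, $k\in[m]$. In phase $k$ the
$k$-th risky arm is \emph{active}. It shares one base perturbation with the
safe arm, and all other arms share a second one. Since
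$|\delta_jv_k\tran u_j|<\rho/2$, an inactive risky arm is strictly worse than
the default arm under every $\theta_j$. Put
\[
  H_{j,t}=\theta_j\tran(x_{\mathrm{safe},t}-x_{\mathrm{default},t}),
\]
and call round $t$ \emph{live} if $H_{m+1,t}\ge0$. The variable $H_{m+1,t}$ is
Gaussian with mean $-\rho/2$ and standard deviation at least $\rho/\sqrt2$. So
rounds are live independently, each with probability at least
$\Pr[\N(0,1)\ge1/\sqrt2]>1/5$.

\medskip
For $0\le k\le m$, let $W_k$ be the set of live rounds $t$ with
$T_k/2<t\le T_k$. It lies in phase $\max(k,1)$. Let $\nice$ be the event that
all base perturbations have norm at most $\hat\rho$ and that $|W_k|\ge T_k/20$
for all $k$. This event depends only on the perturbations. They have at most
$6T$ coordinates in total, and each exceeds $\rho\sqrt{10\log T}$ in absolute
value with probability at most $2T^{-5}$. By the Chernoff bound,
$\Pr[|W_k|<T_k/20]\le e^{-T_k/80}\le T^{-5}$. Hence
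$\Pr[\nice]\ge1-13T^{-4}\ge0.9$.

On $\nice$, in both instances, every round $t$ of phase $k$ satisfies
\begin{equation}\label{eq:adv}
  \theta_j\tran(x_{\mathrm{active},t}-x_{\mathrm{safe},t})
  =\gamma\delta_j\bigl(2(j-k)-1+\zeta_{j,t}\bigr),
  \qquad |\zeta_{j,t}|\le\frac{2\hat\rho}\gamma\le\frac14 .
\end{equation}

\subsection{Regret of Greedy}

\begin{lemma}\label{lem:stuck}
Condition on $J=m+1$ and on any realization of the perturbations in $\nice$.
For every batch size, with probability at least $4/5$, Greedy picks no risky
arm in rounds $1,\dots,T_m$.
\end{lemma}

\begin{proof}
Consider the \emph{restricted run}, in which Greedy may choose only among the
arms that are not risky, and let $x_t$ denote its choices. With
$y_{j,t}=(\theta_j-\theta_{m+1})\tran x_t$, the likelihood ratio of $\theta_j$
to $\theta_{m+1}$ after $n$ rounds is
\[
  \Lambda_j(n)=\exp\Bigl(\sum_{t\le n}
     \bigl(y_{j,t}\,\eta_t-y_{j,t}^2/2\bigr)\Bigr).
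\]
This is a martingale with mean $1$. The vector $\theta_j-\theta_{m+1}$ is
supported on the first two coordinates, where the mean vectors of the safe and
default arms vanish. So $|y_{j,t}|\le2\delta_j\hat\rho$. For $j\le m$,
\eqref{eq:params} gives
\[
  \operatorname{Var}\Lambda_j(T_j)\le e^{4\delta_j^2\hat\rho^2T_j}-1
  =e^{4Q\kappa^2\hat\rho^2}-1\le\frac1{80m}.
\]
By Doob's maximal inequality and a union bound, with probability at least
$1-m\cdot\frac{16}{80m}=\frac45$,
\begin{equation}\label{eq:LR}
  \tfrac34\le\Lambda_j(n)\le\tfrac54
  \qquad\text{for all $j\in[m]$ and $n\le T_j$.}
\end{equation}
Note also that $\Lambda_{m+1}\equiv1$.

Assume \eqref{eq:LR}, and take a round $t\le T_m$ in phase $k$. The restricted
run uses the posterior after some number $n<t\le T_k$ of rounds, which is
proportional to $p_j\Lambda_j(n)$. By \eqref{eq:adv}, the posterior expected
advantage of the active arm over the safe arm is a positive multiple of
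\[
  \sum_{j=1}^{m+1}8^{k-j}\Lambda_j(n)\bigl(2(j-k)-1+\zeta_{j,t}\bigr)
  \le-\frac34\cdot\frac34+\frac54\sum_{i\ge1}2i\,8^{-i}
  =-\frac9{16}+\frac{20}{49}<0 .
\]
Here we dropped the terms $j<k$, which are negative, and applied \eqref{eq:LR}
to the others. Inactive risky arms are always worse than the default arm. So
the restriction never binds, and by induction on $t$ Greedy coincides with the
restricted run up to round $T_m$.
\end{proof}

Under $\theta_{m+1}$, in a live round, the safe arm is the best arm that is not
risky. By \eqref{eq:adv}, on the event in Lemma~\ref{lem:stuck}, Greedy loses at
least $\frac34\gamma\delta_{m+1}$ in every round of $W_m$. Therefore
\[
  \Rg\ge p_{m+1}\cdot\Pr[\nice]\cdot\frac45\cdot\frac{T_m}{20}\cdot
  \frac34\gamma\delta_{m+1}\ge\frac V{100}\ge\frac1{40}\sqrt{QT\log T}.
\]
This proves bound (a) in both theorems.

\subsection{Regret of the competitor}

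Define the \emph{adjusted reward} to be $r_t$ in Instance~A, and $r_t$ minus
half the third coordinate of $x_t$ in Instance~B. The algorithm $\ALG$ works as
follows.
\begin{enumerate}
\item Until it has declared a value of $J$, it plays the active arm in live
rounds and the default arm in all other rounds.
\item For $k=1,\dots,m$, if nothing has been declared by the end of round
$T_{k-1}$, it runs \emph{test $k$}: it declares $J=k$ if the average adjusted
reward over $W_{k-1}$ exceeds $\gamma\delta_k/2$ in absolute value. (An empty
average is zero.) If test $m$ declares nothing, it declares $J=m+1$.
\item After declaring $J=j$, it plays the best arm for $\theta_j$ in every
round.
\end{enumerate}

Let $\mathcal E$ be the event that $\nice$ holds and that, for each $k\in[m]$,
the average of $\eta_t$ over $W_{k-1}$ is at most $\gamma\delta_k/4$ in absolute
value. Given $\nice$, each of these $m$ conditions fails with probability at
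most
\[
  2\exp\Bigl(-\frac{T_{k-1}}{20}\cdot\frac{\gamma^2\delta_k^2}{32}\Bigr)
  =2\exp\Bigl(-\frac{\gamma^2\kappa^2}{640}\Bigr)\le2T^{-5}.
\]
So $\Pr[\mathcal E]\ge1-15T^{-4}$.

\begin{lemma}\label{lem:tests}
On $\mathcal E$, the algorithm declares the true value of $J$, at the end of
round $T_{\min(J,m)-1}$.
\end{lemma}

\begin{proof}
Suppose that test $k$ is run and $J=k+i$ with $i\ge0$. Let $k'=\max(k-1,1)$. In
each round of $W_{k-1}$, the adjusted reward without its noise is within
$\hat\rho\delta_J\le\gamma\delta_J/8$ of $\delta_Jv_{k'}\tran u_J$.

If $i=0$, then $|v_{k'}\tran u_J|=\gamma$ by \eqref{eq:uv}. The average has
absolute value at least $(1-\frac18-\frac14)\gamma\delta_k$, and the test
declares $J=k$.

If $i\ge1$, then $|v_{k'}\tran u_J|\le(2i+1)\gamma$ and
$\delta_J\le16^{-i}\delta_k$. The average has absolute value at most
$(\frac{25}{128}+\frac14)\gamma\delta_k<\gamma\delta_k/2$, and the test does not
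declare $J=k$. The lemma follows by induction on $k$.
\end{proof}

We split the regret of $\ALG$ into three parts.

\medskip\noindent\textbf{Failure of $\mathcal E$.}
A gap is at most $2\max_a\|x_{a,t}\|$. There are at most two base perturbations
per round, each with $\E\|\varepsilon_S\|^2\le1$, so this bound has $L^2$ norm
at most $6$. By Cauchy--Schwarz, the complement of $\mathcal E$ contributes at
most $6T\sqrt{15T^{-4}}\le24/T$. Since $Q^m\le T$, this is at most
$(8/Q)^m\sqrt{QT\log T}$.

\medskip\noindent\textbf{Choosing the active arm over the safe arm.}
On $\mathcal E$ there is no regret after the declaration. For an earlier round,
let $z_t=\theta\tran(x_{\mathrm{active},t}-x_{\mathrm{safe},t})$. In Instance~A
the regret in that round is $(z_t)_-$. If $J\ge2$, the round lies in a phase
$k<J$, so $(z_t)_-=0$ by \eqref{eq:adv}. If $J=1$, there are $T_0$ such rounds,
each with $(z_t)_-\le\frac54\gamma\delta_1$. Since
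$p_1\delta_1=8^mp_{m+1}\delta_{m+1}$, the terms $(z_t)_-$ contribute at most
\[
  \tfrac54\,p_1\gamma\delta_1T_0\le\tfrac54\,(8/Q)^m\,V
  \le5\,(8/Q)^m\sqrt{QT\log T}
\]
in either instance. This completes the proof of Theorem~\ref{thm:means}.

\medskip\noindent\textbf{Choosing between the two sets of arms in Instance B.}
Let $J=j$, assume $\mathcal E$, and take a round before the declaration. We
drop the subscript $t$. Relative to the default arm, the safe arm has expected
reward $H_j$, the active arm has $H_j+z$, and the best arm has $(H_j+z_+)_+$.
Also $|z|\le\delta_j$ and $|H_j-H_{m+1}|\le4\delta_j\hat\rho\le\delta_j$.

If $H_{m+1}\ge0$, the regret is $(H_j+z_+)_+-H_j-z\le z_-+(H_j)_-$. If
$H_{m+1}<0$, it is $(H_j+z_+)_+$. In both cases it is at most
\[
  z_-+2\delta_j\cdot\mathbf 1\{|H_{m+1}|\le2\delta_j\}.
\]
The first term was counted above. The density of $H_{m+1}$ is at most
$1/(\sqrt\pi\rho)$, so the second term has expectation at most
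$6\delta_j^2/\rho$. There are $T_{\min(j,m)-1}\le\kappa^2/\delta_j^2$ rounds
before the declaration. The total is at most
$6\kappa^2/\rho=O(m^2\log(T)/\rho)$, which completes the proof of
Theorem~\ref{thm:corr}.

\section{Upper Bound: Proof of Theorem~\ref{thm:upper}}\label{sec:upper}

Section~\ref{sec:div} extracts a Gaussian estimate of $\theta$ from any long
interval of Greedy's history. Section~\ref{sec:sim} uses it to simulate the
competitor, and Section~\ref{sec:ind} carries out the induction over regimes.

\medskip\noindent\textbf{Preliminaries.}
Fix the instance, the batch size and $\ALG$. Let $g_t$ and $q_t$ be the
expected gaps of the arms picked in round $t$ by Greedy and by $\ALG$, so that
$\Rg=\sum_tg_t$ and $R_0=\sum_tq_t$. Recall that $L=\log(TKd)>1$.

Each coordinate of an arm's total perturbation has variance at most $1/d$, so
it exceeds $\sqrt{24L/d}$ in absolute value with probability at most
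$2e^{-12L}$. Also $\E\|x_{a,t}\|^2\le2$. Hence, in each round,
\begin{equation}\label{eq:norm}
  \Pr\Bigl[\max_a\|x_{a,t}\|>6\sqrt L\Bigr]\le\frac{2e^{-11L}}T,
  \qquad \E\max_a\|x_{a,t}\|^2\le2K .
\end{equation}
A gap is at most $2\max_a\|x_{a,t}\|$, so Cauchy--Schwarz gives
$g_t\le14\sqrt L$.

\subsection{Data diversity and estimation}\label{sec:div}

\begin{lemma}\label{lem:diverse}
Fix $\vartheta\in\R^d$ and draw a tuple from a $\rho$-smoothed distribution.
Let $x$ be the context of the first arm that maximizes $\vartheta\tran x_a$.
Then
\[
  \E\Bigl[\frac{xx\tran}{1+\|x\|^2}\Bigr]\succeq\lambda I,
  \qquad\text{where }\lambda=\frac{\rho^2}{10^5L^2}.
\]
\end{lemma}

\begin{proof}
Fix a unit vector $z$. Replacing $z$ by $-z$ if needed, assume
$\vartheta\tran z\ge0$. Let $h=3\sqrt L$ and $\alpha=\rho/(32\sqrt L)$.

For an arm $a$, choose $S\ni a$ with $\rho_S\ge\rho$, and let
$G_a=z\tran\varepsilon_S/\rho_S\sim\N(0,1)$. Condition on the mean vectors, the
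other base perturbations, and the component of $\varepsilon_S$ orthogonal to
$z$. Increasing $G_a$ raises the scores of all arms in $S$ by the same
nonnegative amount and leaves the other scores unchanged. So the set of values
of $G_a$ for which $a$ is chosen is upward closed. Let $\pi$ be its
probability. By Lemma~\ref{lem:hazard}, the Gaussian density is at most
$(h+1)\pi$ at each point of this set that does not exceed $h$. The condition
$|z\tran x_a|\le\alpha$ confines $G_a$ to an interval of length at most
$2\alpha/\rho$. Removing the conditioning,
\[
  \Pr\bigl[a\text{ is chosen},\ |z\tran x_a|\le\alpha,\ G_a\le h\bigr]
  \le\frac{2\alpha(h+1)}\rho\Pr[a\text{ is chosen}]
  \le\frac14\Pr[a\text{ is chosen}].
\]
Summing over $a$ gives $\Pr[|z\tran x|\le\alpha]\le\frac14+Ke^{-h^2/2}\le\frac38$.
By \eqref{eq:norm}, with probability at least $\frac12$ we have both
$|z\tran x|>\alpha$ and $1+\|x\|^2\le37L$. Thus
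$\E[(z\tran x)^2/(1+\|x\|^2)]\ge\alpha^2/(74L)\ge\lambda$.
\end{proof}

The next lemma gives an estimate whose error is independent of the rest of the
history, even though Greedy's choices depend on that history. Let
$n_0=24L/\lambda=O(L^3/\rho^2)$.

\begin{lemma}\label{lem:estimate}
Let $\mathcal I$ be an interval of rounds and let $1\le b\le|\mathcal I|/n_0$.
From Greedy's data in $\mathcal I$ and independent randomness one can compute a
vector $\tilde\theta$ with the following property. It can be coupled with a
vector $\hat\theta$ such that $\Pr[\tilde\theta\ne\hat\theta]\le e^{-11L}$, and
$\hat\theta-\theta\sim\N(0,\frac2bI)$ is independent of
$\bigl(\theta,(X_u,\eta_u)_{u\notin\mathcal I}\bigr)$.
\end{lemma}

\begin{proof}
Condition on $\theta$ and $(X_u,\eta_u)_{u\notin\mathcal I}$ throughout, and
renumber the rounds of $\mathcal I$ as $1,\dots,n$. Starting from $\Pi_0=I$,
define
\[
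  \alpha_i=\frac1{b(1+\|x_i\|^2)},\qquad
  w_i=\alpha_i\Pi_{i-1}x_i,\qquad
  \Pi_i=\Pi_{i-1}-w_ix_i\tran=\Pi_{i-1}(I-\alpha_ix_ix_i\tran).
\]
Since $0\preceq I-\alpha_ix_ix_i\tran\preceq I$,
\begin{equation}\label{eq:contract}
  \Pi_i\Pi_i\tran\preceq\Pi_{i-1}(I-\alpha_ix_ix_i\tran)\Pi_{i-1}\tran
  =\Pi_{i-1}\Pi_{i-1}\tran-w_iw_i\tran/\alpha_i .
\end{equation}
Summing over $i$ and using $\alpha_i\le1/b$ gives
$\sum_iw_iw_i\tran\preceq I/b$. Taking traces in \eqref{eq:contract}, and
applying Lemma~\ref{lem:diverse} conditionally on the earlier rounds, gives
\[
  \E\|\Pi_n\|_F^2\le d\,(1-\lambda/b)^n\le d\,e^{-24L}.
\]

Using fresh randomness, draw $\xi\sim\N(0,I/b-\sum_iw_iw_i\tran)$ and
$\xi'\sim\N(0,I/b)$. Set
\[
  \tilde\theta=\sum_iw_ir_i+\xi+\xi'=\theta+G+(\xi'-\Pi_n\theta),
  \qquad\text{where }G=\sum_iw_i\eta_i+\xi .
\]
Each $w_i$ is determined before $\eta_i$ is drawn, so $G\sim\N(0,I/b)$ by
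Lemma~\ref{lem:complete}. Given everything except $\xi'$, the law of
$\xi'-\Pi_n\theta$ is within total variation distance $\sqrt b\,\|\Pi_n\|_F$ of
$\N(0,I/b)$. A maximal coupling therefore yields $\xi''\sim\N(0,I/b)$,
independent of everything we just conditioned on, with
\[
  \Pr[\xi''\ne\xi'-\Pi_n\theta]\le\sqrt{bd}\,e^{-12L}\le e^{-11L}.
\]
Take $\hat\theta=\theta+G+\xi''$.
\end{proof}

\subsection{Simulation with Greedy's own rewards}\label{sec:sim}

Let $\Gamma=\lceil2+64\cdot42^2e^6L^3n_0\rceil=O(L^6/\rho^2)$. The following
lemma compares Greedy in round $t$ with the competitor in an earlier round $s$.
The distance $t-s$ may be much smaller than $s$. Greedy is charged for its own
regret before round $s$, except on a small set $U$ of our choice.

\begin{lemma}\label{lem:transfer}
Let $s<t$ be rounds with $D_s=D_t$, and let $U\subseteq[s-1]$. If
$t-s\ge\max\{2Y,\ \Gamma,\ \Gamma|U|\}$, then
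\[
  g_t\le e^6q_s+\frac\Gamma{t-s}
  \Bigl(1+R_0+\sum_{u\in[s-1]\setminus U}g_u\Bigr).
\]
\end{lemma}

\begin{proof}
Let $b=(t-s)/(2n_0)\ge1$ and $\delta=42L/\sqrt b$. By the choice of $\Gamma$,
\begin{equation}\label{eq:Gamma}
  32e^6L\delta^2+\frac2T\le\frac\Gamma{t-s},
  \qquad\text{and hence}\qquad 32L\delta^2|U|\le1 .
\end{equation}

\noindent\textbf{A rule that Greedy could follow.}
In round $t$, all rounds up to $t-Y$ belong to completed batches. The interval
$\mathcal I=\{s,\dots,t-Y\}$ has at least $(t-s)/2=bn_0$ rounds. Let
$\tilde\theta$ be the estimate that Lemma~\ref{lem:estimate} computes from it.
Let $\psi(y)$ be the point of $[y-2\delta,y+2\delta]$ closest to zero (soft
thresholding). Consider the following way to pick an arm in round $t$.
\begin{enumerate}
\item Start a copy of $\ALG$ with a fresh random seed. For $u=1,\dots,s-1$,
show it the tuple $X_u$. If it picks the context $x'_u$, while Greedy picked
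$x_u$ and received $r_u$, give it the reward
\[
  r'_u=r_u+\psi\bigl(\tilde\theta\tran(x'_u-x_u)\bigr).
\]
\item Show it $X_t$ as its $s$-th tuple, and let $x'$ be its choice. Output
$x'$ if $\tilde\theta\tran x'\ge\max_a\tilde\theta\tran x_{a,t}-2\delta$.
Otherwise output an arm that attains this maximum.
\end{enumerate}
This rule uses only the completed batches, $X_t$, and independent randomness.
Given these, Greedy maximizes the expected reward. So $g_t$ is at most the
expected gap of the output.

\medskip\noindent\textbf{A good event.}
Let $\hat\theta$ be as in Lemma~\ref{lem:estimate}. Let $\omega$ consist of
$\theta$, $\hat\theta$, the tuples $X_1,\dots,X_{s-1},X_t$, and the seed. By
that lemma, $\eta=(\eta_1,\dots,\eta_{s-1})$ is independent of $\omega$. Let
$\mathcal G$ be the event, determined by $\omega$, that every context $x$ in
these tuples satisfies
\[
  \|x\|\le6\sqrt L\qquad\text{and}\qquad|(\hat\theta-\theta)\tran x|\le\delta .
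\]
Given $x$ with $\|x\|\le6\sqrt L$, the variable $(\hat\theta-\theta)\tran x$ is
a centered Gaussian of variance at most $72L/b$. It exceeds $\delta$ in absolute
value with probability at most $2e^{-12L}$. With \eqref{eq:norm}, the
probability that $\mathcal G$ fails or $\tilde\theta\ne\hat\theta$ is at most
$5e^{-11L}$. This case contributes at most
$2\sqrt{2K}\sqrt{5e^{-11L}}\le1/T$ to the expected gap. From now on we analyze
the rule with $\hat\theta$ in place of $\tilde\theta$, on the event
$\mathcal G$.

On $\mathcal G$, the gap of the output is at most $4\delta$, and it is also at
most the gap of $x'$. Indeed, if $x'$ is kept, its gap is at most $4\delta$. If
it is replaced, the replacement has gap at most $2\delta$ and is better than
$x'$ under $\theta$.

\medskip\noindent\textbf{The error in the simulated rewards.}
Let $z_u=\theta\tran(x'_u-x_u)$ and $\hat z_u=\hat\theta\tran(x'_u-x_u)$. Then
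\[
  r'_u=\theta\tran x'_u+\eta_u+\beta_u,
  \qquad\text{where }\beta_u=\psi(\hat z_u)-z_u .
\]
On $\mathcal G$, the interval $[\hat z_u-2\delta,\hat z_u+2\delta]$ contains
$z_u$. So $\psi(\hat z_u)$ lies between $0$ and $z_u$, and within $4\delta$ of
$z_u$. Let $\Delta_u$ and $\Delta'_u$ be the gaps of $x_u$ and $x'_u$. As
$z_u=\Delta_u-\Delta'_u$, we obtain
\begin{equation}\label{eq:beta}
  \beta_u^2\le\min\bigl\{16\delta^2,\ 4\delta(\Delta_u+\Delta'_u)\bigr\}.
\end{equation}
Given $\omega$, the error $\beta_u$ is a function of $\eta_1,\dots,\eta_{u-1}$.

\medskip\noindent\textbf{Change of measure.}
Fix $\omega$. For $y\in\R^{s-1}$ and $u\le s$, let $F_u(y)$ be the gap of the
$u$-th choice of $\ALG$ when it faces the tuples $X_1,\dots,X_{s-1},X_t$ and
the reward noises $y$. It depends only on $y_1,\dots,y_{u-1}$. The copy of
$\ALG$ in our rule has gaps $F_u(\eta+\beta)$. Because $D_t=D_s$, averaging
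over $\omega$ and $\eta$ gives $\E F_u(\eta)=q_u$ for all $u\le s$.

Truncate the errors by setting
\[
  \bar\beta_u=\beta_u\cdot\mathbf 1\Bigl\{\sum_{v\le u}\beta_v^2\le1/L\Bigr\},
  \qquad\bar\Delta_u=F_u(\eta+\bar\beta).
\]
On $\mathcal G$ we have $0\le F_u\le12\sqrt L$. Lemma~\ref{lem:shift}, applied
for each $\omega$ in $\mathcal G$, gives
\begin{equation}\label{eq:barDelta}
  \E[\mathbf 1_{\mathcal G}\,\bar\Delta_u]\le e^6q_u+12\sqrt L\,e^{-12L}
  \le e^6q_u+1/T .
\end{equation}

Let $\Sigma=\sum_{u\in[s-1]\setminus U}\Delta_u+\sum_{u<s}\bar\Delta_u$. We
claim that on $\mathcal G$,
\begin{equation}\label{eq:pathwise}
  \text{gap of the output}\ \le\ \bar\Delta_s+32L\delta^2\,\Sigma .
\end{equation}
If $\sum_{u<s}\beta_u^2\le1/L$, then $\bar\beta=\beta$, so $x'$ has gap
$\bar\Delta_s$ and the claim holds. Otherwise, let $\tau<s$ be the first index
with $\sum_{u\le\tau}\beta_u^2>1/L$. Then $\bar\beta_u=\beta_u$ for $u<\tau$,
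and hence $\Delta'_u=\bar\Delta_u$ for $u\le\tau$. By \eqref{eq:beta} and
\eqref{eq:Gamma},
\[
  \frac1L<16\delta^2|U|+4\delta\Sigma\le\frac1{2L}+4\delta\Sigma .
\]
So $32L\delta^2\Sigma>4\delta$, which is at least the gap of the output. This
proves \eqref{eq:pathwise}.

Taking expectations and using \eqref{eq:barDelta},
\[
  g_t\le\frac2T+e^6q_s
  +32L\delta^2\Bigl(\sum_{u\in[s-1]\setminus U}g_u+e^6R_0+1\Bigr).
\]
The lemma now follows from \eqref{eq:Gamma}.
\end{proof}

\subsection{Induction over the regimes}\label{sec:ind}

We compare each round with a much earlier occurrence of the same distribution.
Before that occurrence the distribution is rare, so in effect there is one
regime fewer. Let
\[
  R=1+R_0,\qquad B=8m\Gamma,\qquad A=4000\,mL\Gamma,\qquad
  N_0=\lceil Y/\Gamma\rceil .
\]

\begin{lemma}\label{lem:induct}
Let $0\le k\le m$, $0\le\tau\le T$ and $N\ge N_0$ be integers. Suppose there is
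a set $\mathcal D$ of at most $k$ distributions such that $D_u\in\mathcal D$
for all but at most $N$ rounds $u\in[\tau]$. Then there is a set
$U\subseteq[\tau]$ with
\[
  |U|\le B^kN\qquad\text{and}\qquad
  R+\sum_{u\in[\tau]\setminus U}g_u\le A^kR .
\]
\end{lemma}

\begin{proof}
We use induction on $k$. For $k=0$, take $U=[\tau]$.

Let $k\ge1$ and $M=4\Gamma B^{k-1}$. Let $U$ consist of the rounds in $[\tau]$
with $D_u\notin\mathcal D$, together with the first $MN$ occurrences in $[\tau]$
of each distribution in $\mathcal D$ (or all of them, if there are fewer). Then
$|U|\le N+mMN\le B^kN$.

Fix $D\in\mathcal D$, and let $t_1<t_2<\cdots$ be its occurrences in $[\tau]$.
Split those outside $U$ into blocks
\[
  \{t_i:\ Mn<i\le2Mn\},\qquad n=N,\,2N,\,4N,\,\dots
\]
At most $\log_2T\le2L$ blocks are nonempty. Fix one of them, and choose
$s\in\{t_1,\dots,t_n\}$ with $q_s\le R/n$.

All but at most $N+n\le2n$ rounds in $[s-1]$ have their distribution in
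$\mathcal D\setminus\{D\}$. By the induction hypothesis, there is a set
$U'\subseteq[s-1]$ with
\[
  |U'|\le2nB^{k-1}\qquad\text{and}\qquad
  R+\sum_{u\in[s-1]\setminus U'}g_u\le A^{k-1}R .
\]
Every round $t$ in the block satisfies
\[
  t-s\ge Mn/2=2n\Gamma B^{k-1}\ge\max\{2Y,\ \Gamma,\ \Gamma|U'|\}.
\]
So Lemma~\ref{lem:transfer} gives
\[
  g_t\le\frac{e^6R}n+\frac{2\Gamma}{Mn}\,A^{k-1}R .
\]
The block has at most $Mn$ rounds and $B\le A$, so the sum of $g_t$ over the
block is at most $(4e^6+2)\,\Gamma A^{k-1}R$. There are at most $2mL$ nonempty
blocks in total. Therefore
\[
  R+\sum_{u\in[\tau]\setminus U}g_u
  \le R+2mL\,(4e^6+2)\,\Gamma A^{k-1}R\le A^kR .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Apply Lemma~\ref{lem:induct} with $k=m$, $\tau=T$ and $N=N_0$, and use
$g_u\le14\sqrt L$ for the rounds in $U$. Since $14\sqrt L\,B^m\le A^m$ and
$N_0\le1+\rho^2Y$,
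\[
  \Rg\le A^mR+14\sqrt L\,B^mN_0\le A^m\,(2+R_0+\rho^2Y).
\]
The theorem follows because $A=O(mL^7/\rho^2)$.
\end{proof}

\appendix
\section{Auxiliary Lemmas}

The following facts are standard. Short proofs are included for convenience.

\begin{lemma}\label{lem:hazard}
Let $G\sim\N(0,1)$ have density $\varphi$. If $h\ge1$ and $y\le h$, then
$\varphi(y)\le(h+1)\Pr[G\ge y]$.
\end{lemma}

\begin{proof}
The ratio $\Pr[G\ge y]/\varphi(y)=\int_0^\infty e^{-yv-v^2/2}\,dv$ decreases in
$y$. At $y=h$, the usual lower bound on the Gaussian tail shows that it is at
least $h/(h^2+1)\ge1/(h+1)$.
\end{proof}

\begin{lemma}\label{lem:complete}
Let $w_1,\eta_1,\dots,w_n,\eta_n$ be a random sequence in which $w_j\in\R^d$
and each $\eta_j\sim\N(0,1)$ is independent of all preceding terms. Suppose
that $\sum_jw_jw_j\tran\preceq\sigma^2I$ always, for a constant $\sigma$. Given
the sequence, draw $\xi\sim\N(0,\sigma^2I-\sum_jw_jw_j\tran)$. Then
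$G=\sum_jw_j\eta_j+\xi$ has distribution $\N(0,\sigma^2I)$.
\end{lemma}

\begin{proof}
For $z\in\R^d$, integrating out $\xi$ gives
\[
  \E\,e^{\mathrm iz\tran G}=e^{-\sigma^2\|z\|^2/2}\;
  \E\prod_{j=1}^n\exp\Bigl(\mathrm i\,(z\tran w_j)\,\eta_j
     +\tfrac12(z\tran w_j)^2\Bigr).
\]
The factors are bounded, and the $j$-th has conditional mean $1$ given the
terms preceding $\eta_j$. So the last expectation equals $1$.
\end{proof}

\begin{lemma}\label{lem:shift}
Let $\eta\sim\N(0,I_n)$ and $L\ge1$. Let each $\beta_u$ be a function of
$\eta_1,\dots,\eta_{u-1}$, with $\sum_u\beta_u^2\le1/L$ always. Then for every
measurable $F:\R^n\to[0,F_{\max}]$,
\[
  \E F(\eta+\beta)\le e^6\,\E F(\eta)+F_{\max}\,e^{-12L}.
\]
\end{lemma}

\begin{proof}
Let $S=\sum_u\beta_u\eta_u$ and $Z=\exp(-S-\frac12\sum_u\beta_u^2)$. Under the
probability measure with density $Z$, the conditional law of $\eta_u$ given the
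past is $\N(-\beta_u,1)$, so $\eta+\beta$ is a standard Gaussian vector. Hence
$\E[Z\,F(\eta+\beta)]=\E F(\eta)$. Next, $\E e^{yS}\le e^{y^2/(2L)}$ for all
$y$, so $\Pr[S>5]\le e^{-25L/2}$. When $S\le5$ we have $Z\ge e^{-6}$, and the
claim follows.
\end{proof}

\end{document}
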